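# Notes on Fake Reports: A Short Privacy Proof

Claude

*Autonomous unpublished manuscript*

## 1 Reports in the clear

Each of $n\ge1$ users holds an element $x_i\in[d]$, where $d\ge2$. We draw $m\ge0$ fake reports $z_1,\dots,z_m$ independently and uniformly from $[d]$, and an anonymizer releases all $n+m$ reports in uniformly random order. Given the histogram of the reports, the distribution of their order does not depend on the data. Writing one-hot vectors in bold, we may therefore take the output to be

$$M(\boldsymbol x)=\sum_{i=1}^n\boldsymbol x_i+\sum_{j=1}^m\boldsymbol z_j .$$

Two datasets $\boldsymbol x,\boldsymbol x'$ are neighbors if they differ in exactly one record. Their privacy loss at an outcome $h$ of $M(\boldsymbol x)$ is

$$L(h)=\log\frac{\Pr[M(\boldsymbol x)=h]}{\Pr[M(\boldsymbol x')=h]},$$

which is $+\infty$ when the denominator vanishes. Logarithms are natural. We call $M$ *$(\epsilon,\delta)$-DP* if, for every ordered pair of neighbors, $|L(h)|\le\epsilon$ with probability at least $1-\delta$ over $h\sim M(\boldsymbol x)$.

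The main result of Zhilyaev (2020), "Notes", Section 1, is that for $\epsilon>0$ and $0<\delta<1$, the mechanism $M$ is $(\epsilon,\delta)$-DP in this two-sided sense whenever

$$\frac md\ \ge\ 3\log\frac4\delta\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2. \tag{1.1}$$

We prove this, with a smaller threshold, from Bernoulli's inequality and one exactly computed expectation.

We first express the loss as a ratio of two counts. This step is known: it appears in Zhilyaev's notes and, earlier, in Theorem 3.1 of Balle, Bell, Gascón and Nissim (2019), "The Privacy Blanket of the Shuffle Model" (arXiv:1903.02837).

Relabel the users so that the neighbors differ in the first record, with $x_1=\ell$ and $x_1'=\ell'$. For an outcome $h$ of $M(\boldsymbol x)$, let $g=h-\sum_{i\ge2}\boldsymbol x_i$, and put $a=g_\ell$ and $b=g_{\ell'}$. The fake reports must have histogram $g-\boldsymbol x_1$ under $\boldsymbol x$, and $g-\boldsymbol x_1'$ under $\boldsymbol x'$. The multinomial formula gives

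$$\Pr[M(\boldsymbol x)=h]=\frac{m!\;a}{d^m\,g_1!\cdots g_d!},\qquad \Pr[M(\boldsymbol x')=h]=\frac{m!\;b}{d^m\,g_1!\cdots g_d!},$$

including when $b=0$. Hence

$$L(h)=\log\frac ab. \tag{1.2}$$

Under $M(\boldsymbol x)$, the count $a$ is one plus the number of fake reports equal to $\ell$, and $b$ is the number equal to $\ell'$.

**Theorem 1.1.** *Let $\epsilon>0$ and $\gamma=(1-e^{-\epsilon/2})^2$. For every ordered pair of neighbors,*

$$\Pr_{h\sim M(\boldsymbol x)}\big[\,|L(h)|\ge\epsilon\,\big]\ \le\ (2-\gamma)\Big(1-\frac\gamma d\Big)^m\ \le\ 2e^{-\gamma m/d}. \tag{1.3}$$

*Thus, for $0<\delta<1$, the mechanism $M$ is $(\epsilon,\delta)$-DP whenever $m/d\ge\gamma^{-1}\log(2/\delta)$, and in particular whenever (1.1) holds.*

*Proof.* Put $v=e^{-\epsilon/2}$ and $u=1+v-v^2$, so that $u>1$ and $u+v=2-\gamma$. Bernoulli's inequality, $(1+t)^r\ge1+rt$ for $t\ge0$ and real $r\ge1$, gives

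$$u^{e^\epsilon}\ \ge\ 1+\frac{v-v^2}{v^2}\ =\ \frac1v .$$

So $a\ge e^\epsilon b$ implies $u^av^b\ge1$, and likewise $b\ge e^\epsilon a$ implies $v^au^b\ge1$. By (1.2) and Markov's inequality,

$$\Pr\big[\,|L|\ge\epsilon\,\big]\ \le\ \mathbb E\big[u^av^b+v^au^b\big].$$

In each of these two products, every fake report independently contributes a factor $u$, $v$ or $1$, with probabilities $1/d$, $1/d$ and $1-2/d$. This factor has mean $1-\gamma/d$. The real report contributes $u$ to the first product and $v$ to the second. The expectation is therefore exactly $(u+v)(1-\gamma/d)^m$, which proves (1.3).

Finally, $(1+v)^2\le2(1+v^2)\le2(1+v^2)^2$, so

$$\gamma\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2=\frac{(1+v^2)^2}{(1+v)^2}\ \ge\ \frac12 .$$

Hence (1.1) gives $\gamma m/d\ge\frac32\log(4/\delta)\ge\log(2/\delta)$. □

The closest earlier proofs confine two random quantities to windows, quote a concentration inequality for each, and then estimate the ratio inside the windows.

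- Zhilyaev applies a Chernoff bound to each fake count and solves a quadratic inequality for $m$, followed by a separate check of the lower bound on $L$.
- Balle et al. split the upper tail of the ratio into two Chernoff estimates. For $\epsilon\le1$, they require a mean noise count per bin of at least $\max\{14\log(2/\delta)/\epsilon^2,\ 27/\epsilon\}$. The same split is used for fake reports by Li et al. (2020), "Privacy Enhancement via Dummy Points in the Shuffle Model" (arXiv:2009.13738), and by Luo, Wang and Yi (2022), "Frequency Estimation in the Shuffle Model with Almost a Single Message" (arXiv:2111.06833).
- Feldman, McMillan and Talwar (2020), "Hiding Among the Clones" (arXiv:2012.12803), analyze the same pair of counts, using a Chernoff bound for their total and Hoeffding's inequality for its division between the bins.

The proof above needs no windows, no conditioning and no quoted concentration inequality. One computation covers both signs of the loss and every $\epsilon>0$.

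It also needs no error estimate for the extra $1$ in $a$, which is just a factor in the product. That term causes a small gap in Zhilyaev's derivation. A $-1$ is dropped from the inequality to be established, and when (1.1) is an equality, the upper estimate obtained there for $a/b$ still exceeds $e^\epsilon$. Theorem 1.1 shows that the stated condition is sufficient nonetheless.

Applying Markov's inequality to a product of independent factors is Chernoff's method. The square-root weight parallels the classical bound $\Pr[X\ge Y]\le e^{-(\sqrt\mu-\sqrt\lambda)^2}$ for independent Poisson variables $X,Y$ with respective means $\lambda\le\mu$. The quantity $\gamma$ also occurs, halved, in one of the two exponents of Balle et al. The contribution here is to weight both counts at once with this explicit pair $u,v$.

## 2 Fake reports with flipped bits

Zhilyaev's notes also consider a mechanism $M_r$, which flips every bit of every real and fake one-hot report independently with probability $q$ before shuffling. The analysis there stops without a final bound, and we do not use or reprove the single-bit lemmas that accompany it. Theorem 1.1 gives $M_r$ a guarantee in the usual event form of differential privacy. We do not claim the tail bound (1.3) for $M_r$.

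**Corollary 2.1.** *Let $\epsilon>0$, $0<\delta<1$ and $q\in[0,1]$, and suppose $m/d\ge\gamma^{-1}\log(2/\delta)$. Then for all neighbors $\boldsymbol x,\boldsymbol x'$ and every set $W$ of outcomes,*

$$\Pr[M_r(\boldsymbol x)\in W]\ \le\ e^\epsilon\Pr[M_r(\boldsymbol x')\in W]+\delta .$$

*The same inequality holds for $M$.*

*Proof.* Flipping before the shuffle has the same distribution as flipping after it. So the conditional probability $f(h)\in[0,1]$ that $M_r$ lands in $W$, given the unflipped histogram $h$, does not depend on the dataset. Separating the outcomes with $L(h)>\epsilon$ from the rest gives

$$\mathbb E f(M(\boldsymbol x))\ \le\ e^\epsilon\,\mathbb E f(M(\boldsymbol x'))+\Pr[L>\epsilon].$$

The last term is at most $\delta$ by Theorem 1.1. Taking $q=0$ gives the statement for $M$. □

## 3 Appendix: The weights and the size of the bound

Nothing in this appendix is needed for the proofs above.

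The weights are found as follows. We want $u^{e^\epsilon}v\ge1$ with $u+v$ small. For any $0<v<1$, Bernoulli's inequality allows $u=1+e^{-\epsilon}(1/v-1)$. Then

$$u+v=1-e^{-\epsilon}+\frac{e^{-\epsilon}}v+v,$$

which is smallest at $v=e^{-\epsilon/2}$.

As $\epsilon\to0$, the threshold for $m/d$ in Theorem 1.1 is asymptotic to $4\log(2/\delta)/\epsilon^2$, compared with $12\log(4/\delta)/\epsilon^2$ in (1.1).

As $\epsilon\to\infty$ with $m$ and $d$ fixed, the first bound in (1.3) tends to $(1-1/d)^m$. This is exactly the probability that $b=0$, that is, that the loss is infinite. The bound is therefore attained in this limit.
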